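# Acceleration without inertia for most orbits of a ball-relaxed algorithm near the contact of two analytic constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the split feasibility problem with multiple output sets in real Hilbert spaces, for level sets of strongly convex functions. We assume that exactly two constraints are binding, that they are real-analytic and nondegenerate, and that they touch or overlap with a small margin $\mu\ge0$. We combine the ball-relaxed corrections by means of Polyak's step size. This iteration is deterministic and has neither inertia nor memory. We prove that, from most starting points near the contact point, it comes within $\delta$ of the solution set in order $(\delta+\sqrt\mu)^{-1}\log(2+\sqrt\mu/\delta)$ steps, provided that $\mu^{1/360}\log(1/\delta)$ is small. Ball-relaxed methods that correct one constraint at a time, without inertia or anchoring, need order $(\delta+\sqrt\mu)^{-1}$ times as many steps. For touching constraints, the error along most nearby orbits is $k^{-1+o(1)}$, although the worst-case order is $k^{-1/2}$.

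**Keywords** Split feasibility problem, ball relaxation, self-adaptive step size, Polyak step size, expanding map.

**MSC(2010)** 47J25, 65K05, 90C25, 37D25.

## 1. Introduction

Let $\mathcal H,\mathcal H_1,\dots,\mathcal H_N$ be real Hilbert spaces, let $\mathcal C\subseteq\mathcal H$ and $\mathcal Q_j\subseteq\mathcal H_j$ be closed convex sets, and let $\mathcal F_j:\mathcal H\to\mathcal H_j$ be bounded linear operators. The split feasibility problem with multiple output sets (SFPMOS) of Reich et al. [18] is

$$\text{find }x\in\mathcal C\text{ with }\mathcal F_jx\in\mathcal Q_j,\quad j=1,\dots,N.\tag{1.1}$$

The case $N=1$ is due to Censor and Elfving [7], and its standard solver is Byrne's CQ algorithm [6]. Yang [21] replaced the two sets by half-spaces $\mathcal C_k$ and $\mathcal Q_k$. López et al. [14] avoided the operator norm by using

$$x^{k+1}=P_{\mathcal C_k}\Big(x^k-\rho_k\frac{\|r^k\|^2}{\|\mathcal F^*r^k\|^2}\mathcal F^*r^k\Big),\qquad r^k=(I-P_{\mathcal Q_k})\mathcal Fx^k.\tag{1.2}$$

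For strongly convex constraint functions, Yu et al. [22] took $\mathcal C_k$ and $\mathcal Q_k$ to be balls.

For several outputs, Wang [20] and Cuong et al. [9] used self-adaptive steps that add the corrections together. Thuy and Nghia [19] used balls, corrected the most violated constraint, and added inertial and viscosity terms. They proved strong convergence and reported good numerical behaviour, but gave no rate.

Speed matters most when the constraints barely intersect. For touching strongly convex sets, Hölder error bounds give the rate $O(k^{-1/2})$, and alternating projections attain this order; see Borwein et al. [4, 5]. We ask whether a self-adaptive step can do better by itself.

Let $p_j(x)$ be the ball-relaxed self-adaptive correction for constraint $j$, where $j=0$ stands for $\mathcal C$. We consider

$$x^{k+1}=x^k-\frac12\,\frac{\sum_j\|p_j(x^k)\|^2}{\|\sum_jp_j(x^k)\|^2}\sum_jp_j(x^k).\tag{1.3}$$

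The form of (1.3) is classical. It is the extrapolated parallel method of Pierra [15] and Combettes [8], with half the extrapolation. With exact projections, it is Polyak's method [16] for the sum of squared distances.

Suppose that two analytic constraints touch, or overlap with a small margin $\mu$, in the sense of (A1)–(A3) below. Put

$$K(\delta,\mu)=\frac{\log(2+\sqrt\mu/\delta)}{\delta+\sqrt\mu}.\tag{1.4}$$

We prove that (1.3) reaches accuracy $\delta$ in order $K$ steps from most starting points near the contact, as long as $\mu^{1/360}\log(1/\delta)$ is small. From the same points, the method of [22] needs at least order $K/(\delta+\sqrt\mu)$ steps. So does that of [19] when its inertia, viscosity and denominator safeguard are set to zero. Up to the logarithm, the iteration count is thus replaced by its square root.

Fast gradient methods have been observed to behave chaotically [11]. The closest work is that of He et al. [13]. They showed that the unaccelerated worst-case bounds for Polyak's step are tight and that their slow orbit is unstable, but did not determine the rate of typical orbits. Faster rates are known for other iterations:

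- Altschuler and Parrilo [1] use random steps drawn with knowledge of the spectral bounds.
- Davis et al. [10] interleave short steps with Polyak steps and obtain nearly linear convergence under quartic growth.
- Circumcentered reflections converge linearly in some tangent configurations [2].

We therefore do not claim that (1.3) is the fastest method for these problems. To our knowledge, ours is the first proof that the unmodified Polyak step accelerates typical orbits of a class of nonlinear problems. The proof borrows two ideas from dynamics: following standard curves, as in Dolgopyat [12], and discarding points near folds, as in Benedicks and Carleson [3].

Section 2 collects auxiliary facts. Section 3 contains the algorithm and its analysis. Sections 4 and 5 give corollaries and an example.

## 2. Preliminaries

We write $a\asymp b$ if $cb\le a\le Cb$. The positive constants $c,C$ may change from line to line. On the complexification of a Hilbert space, $\langle\cdot,\cdot\rangle$ is extended bilinearly and $\|\cdot\|$ is the Hermitian norm.

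For $W\subseteq\mathbb C$, let $W^\varrho$ be its open $\varrho$-neighbourhood, and put $U_\varrho=[0,1]^\varrho$. A holomorphic map is called *real* if it takes real points to real points.

**Definition 2.1.** A function $h$ is *$\beta$-strongly convex* if $h-\frac\beta2\|\cdot\|^2$ is convex. It is *analytic near* a point if it has a bounded holomorphic extension to a complex ball about that point.

**Lemma 2.1** (Koebe; see [17]). *For each $r>0$ there is $C$ such that every injective holomorphic $f:U_r\to\mathbb C$ satisfies $|f'(a)|\le C|f'(b)|$ for all $a,b\in[0,1]$.*

**Lemma 2.2.** *Let $W$ be open and let $f$ be holomorphic on $W^{2\varrho}$, with $|f(\zeta)-\zeta|\le E\le\varrho/2$. For $\zeta\in W$, the equation $f(\theta)=\zeta$ has exactly one solution with $|\theta-\zeta|\le\varrho$. This solution is holomorphic in $\zeta$, is real if $f$ is, and satisfies $|\theta-\zeta|\le E$ and $|\theta'-1|\le2E/\varrho$.*

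**Proof.** Cauchy's estimate gives $|f'-1|\le E/\varrho$ on the disc $|\theta-\zeta|\le\varrho$. Apply the contraction principle to $\theta\mapsto\zeta+\theta-f(\theta)$. ∎

The following maps will model the returns of an orbit to the space between the two sets. For integers $\ell\ge0$, put

$$M(\sigma)=1+\frac{1-\sigma^2}{2\sigma},\qquad\sigma_\ell(\zeta)=\frac1{\tau+\sqrt{1+\tau^2}}\ \text{ with }\tau=2^{\ell+\zeta}-1,\qquad\psi_\ell=\log_2(1+\sigma_\ell).$$

Then $M(\sigma_\ell(\zeta))=2^{\ell+\zeta}$, $\psi_0(0)=1$ and $\psi_\ell(\zeta+1)=\psi_{\ell+1}(\zeta)$. The decreasing maps $\psi_\ell$ send $[0,1]$ to intervals that tile $(0,1]$. For a word $\omega=(\ell_1,\dots,\ell_n)$, write $\psi_\omega=\psi_{\ell_1}\circ\dots\circ\psi_{\ell_n}$.

**Lemma 2.3.** *There is $r\in(0,1/16]$ such that, on $U_{4r}$ and uniformly in $\ell$,*

$$|\psi_\ell'|\le\tfrac34,\qquad|\sigma_\ell|\le2,\qquad|\sigma_\ell|\asymp|\psi_\ell'|\asymp2^{-\ell},\qquad|\psi_\ell''|\le C|\psi_\ell'|.$$

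*For words of length $n$, the intervals $\psi_\omega([0,1])$ tile $[0,1]$ up to a countable set. Those whose word has a letter greater than $m$ have total length at most $Cn2^{-m}$.*

**Proof.** On $[0,1]$, with $\sigma=\sigma_\ell\in(0,1]$,

$$|\psi_\ell'|=\frac{\sigma}{1+\sigma^2}\cdot\frac{1+2\sigma-\sigma^2}{1+\sigma}\le\frac12\cdot\frac43.$$

Also, $2^\ell\sigma_\ell(\zeta)\to2^{-\zeta-1}$ uniformly near $[0,1]$. This gives the displayed bounds for small $r$. The first and last of them bound the distortion of all $\psi_\omega$ uniformly. Hence, after any prefix, the next letter exceeds $m$ on a proportion at most $C2^{-m}$. ∎

## 3. Main results

### 3.1. The algorithm

Let $\dim\mathcal H\ge2$, and put $\mathcal H_0=\mathcal H$, $\mathcal F_0=I$ and $\mathcal Q_0=\mathcal C$. For $\mu\ge0$, we consider

$$\mathcal Q_j=\{y\in\mathcal H_j: h_j(y)\le\mu\},\qquad c_j=h_j\circ\mathcal F_j,\qquad j=0,\dots,N,$$

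and denote the solution set of (1.1) by $\Omega_\mu$. We assume the following.

**(A1)** Each $h_j:\mathcal H_j\to\mathbb R$ is continuous and $\beta_j$-strongly convex with $\beta_j>0$, and $\partial h_j$ is bounded on bounded sets.

**(A2)** The function $\max_jc_j$ attains its minimum value $0$ at a point $u$, and $c_j(u)=0$ for exactly two indices.

**(A3)** For these two indices, $h_j$ is analytic near $\mathcal F_ju$ and $\nabla c_j(u)\ne0$. At least one of the two operators $\mathcal F_j$ is bounded below.

**Remark 3.1.** The value $0$ in (A2) is a normalization that makes $\mu$ the Slater margin. The last condition in (A3) is automatic if one of the two constraints is $\mathcal C$.

We call the two active constraints 1 and 2, whatever their original indices, and we translate so that $u=0$. By optimality, their gradients at $0$ point in opposite directions $e$ and $-e$, where $\|e\|=1$. We write $x=se+z$ with $z\perp e$. Strong convexity gives

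$$\frac{c_1(x)}{\|\nabla c_1(0)\|}+\frac{c_2(x)}{\|\nabla c_2(0)\|}\ge c\|x\|^2.\tag{3.1}$$

In particular, $\Omega_0=\{0\}$, and $\Omega_\mu$ lies in the ball of radius $C\sqrt\mu$ about $0$.

**Algorithm 3.1.**

*Initial Step.* Choose $x^0\in\mathcal H$.

*Iterative Step.* Given $x=x^k$, proceed as follows.

*Step 1.* For each $j$, take $\eta_j\in\partial h_j(\mathcal F_jx)$ and form the ball

$$\mathcal B_j(x)=\Big\{y: c_j(x)+\langle\eta_j,y-\mathcal F_jx\rangle+\frac{\beta_j}2\|y-\mathcal F_jx\|^2\le\mu\Big\}\supseteq\mathcal Q_j.$$

*Step 2.* Put $r_j=(I-P_{\mathcal B_j(x)})\mathcal F_jx$ and $p_j(x)=\|r_j\|^2\|\mathcal F_j^*r_j\|^{-2}\mathcal F_j^*r_j$, with $p_j(x)=0$ if $r_j=0$.

*Step 3.* If all $p_j(x)$ vanish, put $x^{k+1}=x^k$. Otherwise compute $x^{k+1}$ by (1.3).

**Remark 3.2.** We have $p_j=0$ exactly when $c_j\le\mu$. Otherwise $p_j=d_jn_j$, where

$$n_j=\frac{\mathcal F_j^*\eta_j}{\|\mathcal F_j^*\eta_j\|},\qquad d_j=\frac{c_j-\mu}{\|\mathcal F_j^*\eta_j\|}\cdot\frac2{1+\sqrt{1-2\beta_j(c_j-\mu)/\|\eta_j\|^2}}.\tag{3.2}$$

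For $y\in\Omega_\mu$, the projection inequality gives $\langle p_j,x-y\rangle\ge\|p_j\|^2$. Hence the algorithm is well defined, and

$$\|x^{k+1}-y\|^2\le\|x^k-y\|^2-3\|x^{k+1}-x^k\|^2.\tag{3.3}$$

### 3.2. Convergence analysis

Let $k(\delta)$ be the first $k$ with $\operatorname{dist}(x^k,\Omega_\mu)\le\delta$, and let $K=K(\delta,\mu)$. We first record what the usual error-bound argument gives.

**Theorem 3.1.** *Assume* (A1)–(A3) *and $0\le\mu\le1$. From every starting point, Algorithm 3.1 converges strongly to a point of $\Omega_\mu$, and $k(\delta)\le CK/(\delta+\sqrt\mu)$ for $0<\delta\le1$. Here $C$ depends only on the data $h_j,\beta_j,\mathcal F_j$ and on a bound for $\|x^0\|$.*

**Proof.** Let $X=\operatorname{dist}(x,\Omega_\mu)>0$ and $m=\max_jc_j(x)-\mu$. By convexity, $\frac{\mu}{m+\mu}x\in\Omega_\mu$. Together with (3.1), this gives

$$X\le\frac{m\|x\|}{m+\mu}\le\frac{Cm}{\sqrt{m+\mu}}.\tag{3.4}$$

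Thus $m\ge cX(X+\sqrt\mu)$. The iterates are bounded, so by (A1), (3.2) and the Cauchy–Schwarz inequality each step has length at least $cm$. By (3.3), $X$ is halved within $C(X+\sqrt\mu)^{-2}$ steps. Summing over dyadic values of $X$ gives the bound. A Fejér monotone sequence whose distance to $\Omega_\mu$ tends to zero converges strongly. ∎

Fix $\Lambda\ge1$. A *normal segment of scale $\varepsilon_0$* is a segment

$$\{\bar se+\bar z+t\varepsilon_0v:0\le t\le\Lambda\},\qquad\bar z\perp e,\quad\|\bar z\|=\varepsilon_0,\quad|\bar s|\le\Lambda\varepsilon_0^2,$$

where $v$ is within $\Lambda\varepsilon_0$ of $e$ or of $-e$. Those with $\bar s=0$ and $v=\pm e$ fill the cone $|s|\le\Lambda\|z\|$, apart from its vertex. Proportions on a segment refer to length.

Our main result is the following.

**Theorem 3.2.** *Assume* (A1)–(A3) *and put $\alpha=1/180$. There are $c,C>0$, depending only on the data and on $\Lambda$, with the following properties. Start Algorithm 3.1 on a normal segment of scale $\varepsilon_0\le c$.*

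(1) *Let $\delta>0$, $\delta+\sqrt\mu\le c\varepsilon_0$ and $\lambda\ge1$. Then*

$$K/\lambda\le k(\delta)\le\lambda K,$$

*except for a proportion of starting points at most $C\big(\lambda^{-1}+\varepsilon_0^\alpha+\mu^{\alpha/2}\log(1/\delta)\big)$.*

(2) *Let $\mu=0$. Except for a proportion at most $C\varepsilon_0^\alpha$,*

$$\|x^k-u\|\le C\frac{\log k}k\quad(k\ge2),\qquad\lim_{k\to\infty}\frac{\log\|x^k-u\|}{\log k}=-1.$$

The mechanism is as follows. At distance $\varepsilon$ from $u$, an ordinary step makes relative progress of order $\varepsilon^2$. A step taken from a central strip of the gap between the sets, of relative width about $\varepsilon$, gains a constant factor. The position across the gap follows an expanding map, so the strip is visited about once in $1/\varepsilon$ steps. The main difficulty is that each visit folds the family of orbits.

**Proof.** The proof consists of six claims. In Claims 1–4, $\varepsilon$ is small, $\sqrt\mu=O(\varepsilon)$, and all points, real or complex, have norm $O(\varepsilon)$. Constants in the conclusions may depend on those in the hypotheses.

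Near $0$, only constraints 1 and 2 can be violated. For $j=1,2$, formula (3.2) defines bounded holomorphic maps on a fixed complex ball, uniformly for small $\mu$. They satisfy

$$\langle n_j,n_j\rangle=1,\qquad n_1(0)=e=-n_2(0),\qquad\nabla d_j=n_j+O(d_j),\qquad d_j(0)=O(\mu).\tag{3.5}$$

Thus $d_1=s+O(\varepsilon^2)$ and $d_2=-s+O(\varepsilon^2)$. Put

$$S=\frac{d_1-d_2}2,\qquad D=\frac{d_1+d_2}2,\qquad\nu=\frac{n_1-n_2}2,\qquad w=\frac{n_1+n_2}2.$$

A *gap point* is a real point with $d_1,d_2>0$. The *phase* of index $j$ is $\varphi_j=\log_2(d_j/D)$, with the principal branch. A real point with $D>0$ and $\varphi_j\in[0,1)$ is a gap point.

**Claim 1.** *There are a self-adjoint operator $B\ge cI$ on $e^\perp$ and a real holomorphic function $G(z)=O(\varepsilon^2)$ such that*

$$\nabla G=Bz+O(\varepsilon^2),\qquad D=G(z)+O\big((\varepsilon^2+|S|)|S|\big),\qquad w=Bz+O(\varepsilon^2+|S|).\tag{3.6}$$

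*Consequently,*

$$S=O(G)\ \text{ and }\ D=G\,(1+O(\varepsilon^2))\quad\text{whenever }S=O(D)\text{ or }d_j=O(G).\tag{3.7}$$

*For real $x$ with $G(z)>0$,*

$$\|z\|^2\asymp G+\mu,\qquad\operatorname{dist}(x,\Omega_\mu)\ge cG/\|z\|.\tag{3.8}$$

*At gap points, $\operatorname{dist}(x,\Omega_\mu)\asymp G/\|z\|$.*

Let $B$ be the compression to $e^\perp$ of $\frac12\sum_{j=1}^2\nabla^2c_j(0)/\|\nabla c_j(0)\|$. Then $B\ge cI$ by (A1) and (A3), and Taylor's formula gives the estimate for $w$.

Since $\nabla S=e+O(\varepsilon)$, the equation $S=0$ defines a holomorphic function $s(z)=O(\varepsilon^2)$ with $\nabla s=O(\varepsilon)$. Put $G(z)=D(s(z)e+z)$. From $\langle n_j,n_j\rangle=1$ we get $\langle w,e\rangle=O(\varepsilon^2)$. Moreover, (3.5) gives $\nabla D=w+O(\varepsilon^2+|S|)$. The chain rule now gives the estimate for $\nabla G$, and integration in the direction $e$ gives the one for $D$. This proves (3.6), and (3.7) follows.

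Next, $-G(0)\asymp\mu$, and

$$G(z)=G(0)+\tfrac12\langle Bz,z\rangle+O\big((\|z\|^2+\mu)\|z\|\big).$$

This gives the first part of (3.8). At a point $y\in\Omega_\mu$ we have $|S|+D\le0$, and hence $G\le0$ by (3.6). Since $\|y\|=O(\sqrt\mu)$, it follows that $G(z)\le C\|z\|\|x-y\|$. At gap points, the reverse estimate is (3.4), because there $m\asymp D\asymp G$.

**Claim 2.** *Put $T_jx=x-\frac12d_jn_j$, which is the step when only constraint $j$ is violated. For $x^+=T_j^\ell x$, uniformly in $\ell$,*

$$d_j(x^+)=2^{-\ell}d_j(x)\big(1+O(d_j(x))\big),\qquad z^+-z=O(\varepsilon d_j(x)).\tag{3.9}$$

*If $x$ is real, $D(x^+)>0$ and $\varphi_j(x^+)\in[\varepsilon^{7/4},1)$, then $x^+$ is the $\ell$-th iterate of $x$ and the first gap point of its orbit.*

*At a gap point, the step is given by*

$$Tx=x-\frac{D(1+\sigma^2)}{2q}(\sigma\nu+w),\qquad\sigma=\frac SD=2^{\varphi_1}-1,\qquad q=\sigma^2+(1-\sigma^2)\langle w,w\rangle.\tag{3.10}$$

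*Let $x$ be complex with $D\neq0$, $|\sigma|\le2$ and $|q|\ge c\gamma^2$, where $\gamma=|\sigma|+\varepsilon$. Then the map* (3.10) *changes $z$ by $O(\varepsilon D/\gamma^2)$, and*

$$d_2(Tx)=D\Big(1-\sigma+\frac{\sigma(1+\sigma^2)}{2q}+O(\varepsilon^2/\gamma^2)\Big).\tag{3.11}$$

*The same statements hold with the two constraints exchanged.*

By (3.5), $d_j(T_jx)=\frac12d_j(x)(1+O(d_j(x)))$, and the $z$-component of $n_j$ is $O(\varepsilon)$. The steps decrease geometrically, which gives (3.9).

For the assertion about real orbits, let $y=T_j^{\ell-m}x$ with $1\le m\le\ell$, and put $d=d_j(y)>0$. By (3.6), (3.7) and (3.9), $D(y)=D(x^+)+O((\varepsilon^2+d)d)$. Therefore

$$2D(y)/d=2^{1-m-\varphi_j(x^+)}+O(\varepsilon^2+d).$$

This is less than $1$. Indeed, $d=O(\varepsilon^2)$ when $m=1$, and $d=O(\varepsilon)$ in general. So the other constraint is satisfied at $y$, and the algorithm applies $T_j$ there.

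Formula (3.10) follows from $p_1+p_2=2D(\sigma\nu+w)$, $\langle\nu,w\rangle=0$ and $\langle\nu,\nu\rangle=1-\langle w,w\rangle$. It gives $Tx-x=O(D/\gamma)$ and the stated change in $z$. Finally, $\langle n_2,\sigma\nu+w\rangle=-\sigma+O(\varepsilon^2)$, and

$$d_2(Tx)=D(1-\sigma)+\langle n_2,Tx-x\rangle+O(D^2/\gamma^2).$$

Since $D=O(\varepsilon^2)$, this proves (3.11).

A *graph of index $i$* over an open set $V\subseteq\mathbb C$ is a real holomorphic map $\varphi\mapsto x(\varphi)$ such that $D\ne0$, $D>0$ at real points, and $\varphi_i(x(\varphi))=\varphi$. We put $i'=3-i$.

**Claim 3.** *Let $W$ be open, $W^{2\varrho}\subseteq U_{4r}$, and $4^\ell\varepsilon^2\le c\varrho$ with $c$ small. Let $x$ be a graph of index $i$ over $\psi_\ell(W^{2\varrho})$. There is an injective real holomorphic map $\chi=\psi_\ell\circ\theta$ on $W$, with*

$$\theta(\zeta)=\zeta+O(4^\ell\varepsilon^2),\qquad\theta'=1+O(4^\ell\varepsilon^2/\varrho),\tag{3.12}$$

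*such that $x^+(\zeta)=T_{i'}^\ell Tx(\chi(\zeta))$ is a graph of index $i'$ over $W$. Comparing $x^+(\zeta)$ with $x=x(\chi(\zeta))$, we have*

$$z^+-z=O(4^\ell\varepsilon G),\qquad G^+/G=1+O(4^\ell\varepsilon^2),\qquad x^+-x=O\big((1+4^\ell\varepsilon)G\big).\tag{3.13}$$

*If $\zeta\in W\cap[\varepsilon^{7/4},1)$, then $\chi(\zeta)\in[c2^{-\ell},1)$, and $x^+(\zeta)$ is the next gap point of the orbit, reached in $\ell+1$ steps.*

At $x(\psi_\ell(\zeta))$ we have $\sigma=\sigma_\ell(\zeta)$, so $|\sigma|\asymp2^{-\ell}$ and $q=\sigma^2(1+O(4^\ell\varepsilon^2))$. Since $M(\sigma)=2^{\ell+\zeta}$, (3.11) and (3.9) give

$$d_{i'}(T_{i'}^\ell Tx)=2^\zeta D\,(1+O(4^\ell\varepsilon^2)).$$

Claim 2 also gives the first estimate in (3.13). The second follows from $\nabla G=O(\varepsilon)$. The third follows because $\nabla S=e+O(\varepsilon)$ and $S=O(G)$ at both points.

By (3.7), the new phase is $\zeta+O(4^\ell\varepsilon^2)$. Lemma 2.2 now supplies $\theta$. The map $\chi$ is injective because the new phase is a left inverse of it.

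For the last assertion, the bounds on $\chi(\zeta)$ are clear when $\ell\ge1$. When $\ell=0$, use $\theta(\zeta)=\zeta+O(\varepsilon^2)>0$. Thus $x(\chi(\zeta))$ is a gap point, and Claim 2 identifies its orbit.

A *standard curve of scale $\varepsilon$* is a graph over $U_r$ with

$$\varepsilon=\|z(0)\|,\qquad\|x\|\le2\varepsilon,\qquad\Big\|\frac{dz}{d\varphi}\Big\|\le\frac\varepsilon{20},\qquad\Big|\frac{d\log G}{d\varphi}\Big|\le1.\tag{3.14}$$

Its *real interval* is $I=[\varepsilon^{3/2},1)$. By (3.8), $G+\mu\asymp\varepsilon^2$ at its real points.

Let $y(t)$ be a holomorphic family of points. A *child* of this family is a standard curve $x^+$, with real interval $I^+$, together with an injective real holomorphic map $\chi$ from $U_r$ into the domain of $y$. We require that, for all $\zeta\in I^+$, the algorithm carries $y(\chi(\zeta))$ to $x^+(\zeta)$ in the same number of steps. We call $\chi(I^+)$ the *interval of the child*.

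**Claim 4.** *Let $L\asymp1$, and let $y(t)=O(\varepsilon)$ be real holomorphic on a neighbourhood of $[0,L]$ of fixed width. Suppose that $g>0$, $g+\mu\asymp\varepsilon^2$, $A\asymp g/\varepsilon$, and that at $y(t)$*

$$d_j=A\big(f(t)+O(\varepsilon)\big),\qquad G=g\big(P(t)+O(\varepsilon)\big).\tag{3.15}$$

*Here either $f=t$ and $P=1$, or*

$$f=\frac t{1+t^2},\qquad P=1-\frac1{2(1+t^2)}+\frac a{(1+t^2)^2},\qquad0\le a\le C.\tag{3.16}$$

*Then there are children whose intervals are disjoint, lie in $[\varepsilon^{1/30},L]$, and cover $[0,L]$ up to length $O(\varepsilon^\alpha)$. They have scale $\asymp\varepsilon$ and $|G|\asymp g$, and are reached in $O(\log^2(1/\varepsilon))$ steps.*

*Removing the folds.* Put $\xi=\varepsilon^{1/30}$ and $\Phi=\log_2(Af/(gP))$. Note that $P\ge1/2$ on the real axis.

In the first case, $t\Phi'\ln2=1$. In the second, $t\Phi'\ln2$ is a polynomial of degree six with leading coefficient $-1$, divided by $(1+t^2)^3P$. Wherever this polynomial is $O(\xi)$, the point $t$ is within $O(\xi^{1/6})$ of one of its roots. In both cases, therefore, the set $\{t\in(0,L]:|\Phi'|\le2\xi\}$ has length $O(\xi^{1/6})=O(\varepsilon^\alpha)$.

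Within distance $20\xi^4$ of $[\xi,L]$ we have $\Phi'=O(\xi^{-1})$ and $\Phi''=O(\xi^{-2})$. Cut $[\xi,L]$ into intervals of length $\xi^4$. Discard the remainder and every interval on which $|\Phi'|<\xi$ somewhere. The total length lost, including $[0,\xi]$, is $O(\varepsilon^\alpha)$.

*Entering the gap.* Fix a retained interval $J$ with centre $t_0$. Fix an integer $\ell$ such that $\Phi(J)$ meets $[\ell,\ell+1]$. There are at most two such integers, and they satisfy $0<\ell=O(\log(1/\varepsilon))$.

By (3.9), applying $T_j^\ell$ changes $z$ by $O(g)$, and hence changes $G$ by $O(\varepsilon g)$. Using (3.7), we find that for $|t-t_0|<20\xi^4$ the phase of $T_j^\ell y(t)$ is

$$\Theta(t)=\Phi(t)-\ell+O(\varepsilon/\xi).$$

Cauchy's estimate gives $\Theta'=\Phi'(t_0)(1+O(\xi))$ for $|t-t_0|<10\xi^4$. Thus $\Theta$ is injective there, and $T_j^\ell y\circ\Theta^{-1}$ is a graph over the $\xi^5$-neighbourhood of $\Phi(J)-\ell$. On this graph, $z/\varepsilon$ and $\log G$ oscillate by $O(\xi^4)$.

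*Growing to full size.* Put $n=\lceil5\log(1/\varepsilon)\rceil$, so that $(3/4)^n\le\varepsilon$. Retain the words $\omega=(\ell_1,\dots,\ell_n)$ with two properties:

- all letters satisfy $2^{\ell_m}\le\varepsilon^{-3/4}$;
- $\psi_\omega([0,1])$ lies in $\Phi(J)-\ell$, at distance at least $\varepsilon^{1/5}$ from its ends.

We have $|\Phi(J)|\ge\xi^5$ and $\varepsilon^{1/5}=\xi^6$. By Lemma 2.3, the intervals $\ell+\psi_\omega([0,1])$, taken over all retained pairs $(\ell,\omega)$, cover a proportion $1-O(\xi)$ of $\Phi(J)$.

For a retained word and $0\le m\le n$, let $W_m$ be the $\varepsilon^{1/4}$-neighbourhood of $\psi_{\ell_{m+1}}\circ\dots\circ\psi_{\ell_n}(U_{2r})$. Our graph is defined over $W_0$. With $\varrho=\varepsilon^{1/4}/6$, we have $\psi_{\ell_m}(W_m^{2\varrho})\subseteq W_{m-1}$ and $4^{\ell_m}\varepsilon^2\le\varepsilon^{1/2}$. We can therefore apply Claim 3 successively, obtaining maps $\chi_1,\dots,\chi_n$ and a graph over $U_{2r}$.

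By (3.13), the total changes in $x/\varepsilon$ and $\log G$ are $O(n\varepsilon^{1/2})$. In particular, the constants stay uniform through these applications. By (3.7), (3.8) and Cauchy's estimate, the final graph restricts to a standard curve of scale $\asymp\varepsilon$.

Put $\chi=\Theta^{-1}\circ\chi_1\circ\dots\circ\chi_n$. Apply the last assertion of Claim 3 backwards from $I^+$, and then Claim 2. This shows that we have a child, reached in $O(\log^2(1/\varepsilon))$ steps. Different pairs $(\ell,\omega)$ prescribe different times of visits to the gap, so their intervals are disjoint.

Finally, (3.12) and Lemma 2.3 give

$$\chi_1\circ\dots\circ\chi_n=\psi_\omega+O(\varepsilon^{1/2}),\qquad(\chi_1\circ\dots\circ\chi_n)'=\psi_\omega'\,\big(1+O(n\varepsilon^{1/4})\big).$$

Hence $\chi(I^+)\subseteq J$, and

$$|\chi(I^+)|=(1+O(\xi))\,|\psi_\omega([0,1])|\,/\,|\Phi'(t_0)|.$$

Summing these lengths shows that the children cover a proportion $1-O(\xi)$ of $J$. This proves the claim.

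**Claim 5.** *A standard curve of small scale $\varepsilon$ has children with disjoint intervals in $I$, covering all but $O(\varepsilon^{1+\alpha})$ of its length. Their scales and values of $G$ are comparable to those of the parent. There is also an interval $Z\subseteq I$ of length $\asymp\varepsilon$ with the following properties.*

(a) *For $\varphi\in Z$, the step from $x(\varphi)$ multiplies the distance to $\Omega_\mu$ by at most $1-c$. Children with intervals in $Z$ are reached in $O(\log^2(1/\varepsilon))$ steps.*

(b) *The other children have intervals disjoint from $Z$ and are indexed by $\ell\ge0$ with $2^\ell\le C/\varepsilon$. Child $\ell$ has an interval of length $O(2^{-\ell})$ and is reached in $\ell+1$ steps. During these steps, the relative decrease of the distance to $\Omega_\mu$ is $O(\varepsilon+4^\ell\varepsilon^2)$.*

Let $\ell_*$ be the largest integer with $2^{\ell_*}\varepsilon\le c_*$, where $c_*$ is a small constant. For $\ell\le\ell_*$, apply Claim 3 with $\varrho=r/9$ and $W=U_{r+\varrho}$. This is allowed because $\psi_\ell(U_{4r/3})\subseteq U_r$. Denote the resulting map by $\chi_\ell$.

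For small $c_*$ we have $|\chi_\ell'|\le4/5$, and the new scale is at least $9\varepsilon/10$. By (3.13) and Cauchy's estimate, the two new derivatives in (3.14) are bounded on $U_r$ by

$$\tfrac45\cdot\tfrac\varepsilon{20}+Cc_*^2\varepsilon\qquad\text{and}\qquad\tfrac45+Cc_*^2.$$

Also, $s=O(\varepsilon^2)$ on the new graph. We can thus fix $c_*$ so that all these graphs are standard. The estimates in (b) follow from (3.12), (3.13) and $\operatorname{dist}(x,\Omega_\mu)\asymp G/\varepsilon$.

We next bound the spaces between these children. At $\varphi=\chi_{\ell-1}(1)$, the point $T_{i'}^{\ell-1}Tx(\varphi)$ has phase $1$. By (3.7) and (3.9), one further application of $T_{i'}$ gives phase $O(\varepsilon^2)$. The identity $\psi_{\ell-1}(\zeta+1)=\psi_\ell(\zeta)$ and the uniqueness in Lemma 2.2 imply

$$\chi_{\ell-1}(1)=\chi_\ell(O(\varepsilon^2)).$$

The space between consecutive children therefore has length $O(2^{-\ell}\varepsilon^{3/2})$. The space next to $\varphi=1$ has length $O(\varepsilon^{3/2})$.

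It remains to treat $Z=[\varepsilon^{3/2},\chi_{\ell_*}(1)]$, whose length is $\asymp\varepsilon$. Put $z_0=z(0)$, $g=G(z_0)$ and $b=\|Bz_0\|\asymp\varepsilon$. Substitute $\sigma=2^\varphi-1=bt$, so that the right end of $Z$ becomes some $L\asymp1$. On the $1/2$-neighbourhood of $[0,L]$, (3.6), (3.7) and (3.14) give

$$G,\,D=g(1+O(\varepsilon)),\qquad w=Bz_0+O(\varepsilon^2),\qquad q=b^2(1+t^2+O(\varepsilon)).$$

Put $y(t)=Tx(\log_2(1+bt))$, and let $\Delta z$ be the change in $z$ during this step. By (3.10) and (3.11),

$$d_{i'}(y(t))=\frac g{2b}\Big(\frac t{1+t^2}+O(\varepsilon)\Big),\qquad\Delta z=-\frac{g\,Bz_0}{2b^2(1+t^2)}+O(g).$$

Moreover, by (3.6),

$$G(z+\Delta z)=G(z)+\langle Bz_0,\Delta z\rangle+\tfrac12\langle B\Delta z,\Delta z\rangle+O(\varepsilon^2\|\Delta z\|).$$

Thus (3.15) and (3.16) hold with $a=g\langle B^3z_0,z_0\rangle/(8b^4)\in[0,C]$. Claim 4 supplies children covering all but $O(\varepsilon^{1+\alpha})$ of $Z$.

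For $\varphi\in Z$, the step has length $D(1+\sigma^2)/(2\sqrt q)\asymp g/\varepsilon$. This is comparable to the distance to $\Omega_\mu$, so (3.3) gives (a).

**Claim 6.** *Assertions* (1) *and* (2) *hold.*

Let $\mathbb P$ be normalized length on the normal segment, and let $\mathbb E$ be the corresponding mean. Since $\sqrt\mu\le c\varepsilon_0$, we have $g=G(\bar z)\asymp\varepsilon_0^2$. The segment thus satisfies Claim 4 with $A=\varepsilon_0$, $f=t$ and $P=1$.

Apply Claim 4 once and then Claim 5 repeatedly. Each starting point determines a chain $\Gamma_0,\Gamma_1,\dots$ of standard curves. We say that the point is *lost* when it lies in no child's interval, and its chain ends there. By (3.3), all scales are $O(\varepsilon_0)$, so the claims remain applicable.

The map from the phase on $\Gamma_n$ back to the initial parameter is holomorphic and injective on $U_r$. By Lemma 2.1, conditionally on the chain up to $\Gamma_n$, the phase has density $\asymp1$ on the real interval. The constants here do not depend on $n$.

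*Time and loss at one level.* Give a curve *level $j$* if $2^{-j-1}<G(z(0))/\varepsilon\le2^{-j}$. By Claim 1, its real points have distance $\asymp2^{-j}$ from $\Omega_\mu$, and its scale is comparable to

$$b_j=2^{-j}+\sqrt\mu.$$

Only levels with $2^{-j}\le C\varepsilon_0$ occur.

At each curve of level $j$, the phase belongs to $Z$ with conditional probability at least $cb_j$. The distance to $\Omega_\mu$ never increases. By Claim 5(a), this event can therefore occur only a bounded number of times at level $j$. The number $N_j$ of curves of that level in the chain consequently satisfies

$$\mathbb P(N_j>\lambda/b_j)\le Ce^{-c\lambda}.$$

The probability of being lost at level $j$ is then at most $Cb_j^{1+\alpha}\,\mathbb EN_j\le Cb_j^\alpha$.

Let $\tau_j$ be the total number of steps spent passing from curves of level $j$ to their children. Passages through $Z$ contribute $O(\log^2(1/b_j))$. The durations of the other passages have uniformly bounded conditional exponential moments, since $\sum_\ell2^{-\ell}2^{(\ell+1)/2}<\infty$. By Markov's inequality, the first $n$ of them sum to more than $Cn$ with probability at most $2^{-n}$. Hence

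$$\mathbb P(\tau_j>\lambda/b_j)\le Ce^{-c\lambda},\qquad\lambda\ge1.\tag{3.17}$$

*Upper bound in* (1). Choose $j_\delta$ with $2^{-j_\delta}\asymp\delta$ so that real points on curves of level greater than $j_\delta$ are within $\delta$ of $\Omega_\mu$. Let $\mathcal E$ be the set of points that are lost neither initially nor at a level at most $j_\delta$. Summing the losses gives

$$\mathbb P(\mathcal E^c)\le C\big(\varepsilon_0^\alpha+\mu^{\alpha/2}\log(1/\delta)\big).$$

Almost every point of $\mathcal E$ reaches a level greater than $j_\delta$, and then

$$k(\delta)\le C\log^2(1/\varepsilon_0)+\sum_{j\le j_\delta}\tau_j.$$

By (3.17), the right side has mean at most $C/\varepsilon_0+C\sum_{j\le j_\delta}b_j^{-1}\le CK$. Markov's inequality gives the upper bound.

*Lower bound in* (1). Put

$$\Psi(X)=\int_X^\infty\frac{dt}{t(t+\sqrt\mu)}\asymp K(X,\mu),$$

and let $X_n$ be the distance to $\Omega_\mu$ when the orbit is on $\Gamma_n$. Since $X_{n+1}\asymp X_n$, a passage from a curve of scale $\varepsilon$ satisfies

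$$0\le\Psi(X_{n+1})-\Psi(X_n)\le\frac C\varepsilon\cdot\frac{X_n-X_{n+1}}{X_n}.$$

Count the increment as zero when the chain has ended. By Claim 5, its conditional mean is at most

$$\frac C\varepsilon\Big(\varepsilon+\sum_{2^\ell\le C/\varepsilon}2^{-\ell}(\varepsilon+4^\ell\varepsilon^2)\Big)\le C.$$

For small $c$ in the hypothesis of (1), we have $\Psi(X_0)\le C/\varepsilon_0\le\Psi(\delta)/2$. Each passage takes at least one step. On $\mathcal E\cap\{k(\delta)\le n\}$, the first $n$ increments therefore sum to at least $\Psi(\delta)/2$. Thus

$$\mathbb P\big(\mathcal E\cap\{k(\delta)\le n\}\big)\le Cn/K,\tag{3.18}$$

which completes the proof of (1).

*Proof of* (2). For $\mu=0$, the losses over all levels sum to $O(\varepsilon_0^\alpha)$. By (3.17), outside a further set of measure $O(\varepsilon_0)$, we have $\tau_j\le Cj2^j$ for all $j$. On the remaining set, $k(\delta)\le C\delta^{-1}\log(1/\delta)$ for all $\delta\le1/2$. This is the first assertion.

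By (3.18) and the Borel–Cantelli lemma, almost every point that is never lost satisfies $k(2^{-j})\ge2^j/j^2$ for all large $j$. The two bounds give the stated limit. ∎

**Remark 3.3.** The exceptional set cannot be removed. Let $\mu=0$, take any $\Gamma_0$, and always choose the child $\ell=0$. The parameter intervals are compactly nested, so they have a common point. Along its orbit, (3.13) gives $z^{k+1}-z^k=O(\|z^k\|^3)$ after the initial steps. With Theorem 3.1, we get $\|x^k\|\asymp k^{-1/2}$ for large $k$. Thus every small normal segment contains a slow orbit, and no worst-case analysis can detect the acceleration.

We now turn to methods that correct one constraint at a time.

**Theorem 3.3.** *Assume* (A1)–(A3) *and fix $\rho\in(0,1]$. At each step, replace $x^k$ by $x^k-\rho_kp_j(x^k)$, where $j$ is any violated constraint and $\rho_k\in[\rho,2-\rho]$. Optionally, project the result onto the ball constructed for $\mathcal C$ at $x^k$. There is $c>0$, depending only on the data, $\Lambda$ and $\rho$, such that*

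$$k(\delta)\ge\frac{cK}{\delta+\sqrt\mu}$$

*for every starting point on a normal segment of scale $\varepsilon_0\le c$, whenever $\delta>0$ and $\delta+\sqrt\mu\le c\varepsilon_0$.*

This covers the method of [22], and Algorithm 3.1 of [19] with its parameters $\alpha_k,\theta_k,e_k$ set to zero.

**Proof.** These steps do not increase $\|x\|$, so $a_k=\|x^k\|+\sqrt\mu\le C\varepsilon_0$. Use the subscript $k$ for values at $x^k$. Suppose that $G_k>0$, and put $m_k=|S_k|+G_k$.

By (3.5) and (3.6), the correction replaces $S_k$ by $(1-\rho_k)S_k+O(G_k+a_km_k)$. It changes $z$ by $O(a_km_k)$.

The optional projection does nothing unless $\mathcal C$ is one of the two active constraints, say constraint 1. In that case the ball has radius $\asymp1$. The signed distance to it from a point $y=x^k+O(m_k)$ is $d_1(y)+O(m_k^2)$, and the normal is $e+O(a_k)$. The projection thus replaces $S$ by $\min(S,0)+O(G_k+a_km_k)$ and again changes $z$ by $O(a_km_k)$.

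For some fixed $\vartheta<1$, it follows that

$$|S_{k+1}|\le\vartheta|S_k|+CG_k,\qquad|G_{k+1}-G_k|\le Ca_k^2(|S_k|+G_k).$$

Put $v_k=|S_k|/G_k$, so that $v_0\le C/\varepsilon_0$. Induction gives $G_{k+1}/G_k=1+O(\varepsilon_0)$ and $v_{k+1}\le\frac{1+\vartheta}2v_k+C$. In particular, $G_k$ stays positive.

During the first $C\log(1/\varepsilon_0)$ steps, $G_k\asymp\varepsilon_0^2$. After them, $v_k\le C$ and $a_k^2\le C(G_k+\mu)$, so

$$G_{k+1}\ge G_k-CG_k(G_k+\mu).$$

Hence $\int_{G_k}^\infty dt/(t(t+\mu))\le C\varepsilon_0^{-2}+Ck$ for all $k$. By (3.8), accuracy $\delta$ requires $G_k\le C\delta(\delta+\sqrt\mu)$. The integral is then at least a constant times $K/(\delta+\sqrt\mu)$. For small $c$, the term $C\varepsilon_0^{-2}$ is absorbed, which proves the theorem. ∎

## 4. Corollaries

Throughout this section, (A1)–(A3) hold and $\mu=0$.

**Corollary 4.1.** *Let $\mathcal H=\mathbb R^n$ with $n\ge2$. The starting points for which Algorithm 3.1 satisfies $\|x^k-u\|=k^{-1+o(1)}$ form a set of Lebesgue density one at $u$.*

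**Proof.** Theorem 3.2(2) and Fubini's theorem show that the other points in the cone $|s|\le\Lambda\|z\|$ have density zero at $u$. The density of this cone tends to one as $\Lambda\to\infty$. ∎

**Corollary 4.2.** *Theorem 3.2(2) and Corollary 4.1 also hold with half-space relaxations in place of balls. If $N=1$ and $\mathcal F_1=I$, they hold for Polyak's method*

$$x^{k+1}=x^k-\frac{f(x^k)}{\|\nabla f(x^k)\|^2}\nabla f(x^k),\qquad f=\tfrac12\operatorname{dist}(\cdot,\mathcal C)^2+\tfrac12\operatorname{dist}(\cdot,\mathcal Q_1)^2.$$

**Proof.** For half-spaces, replace $\beta_j$ by zero in (3.2). Polyak's method is (1.3) with $d_j$ the signed distance and $n_j=\nabla d_j$. These are analytic near $u$ by the implicit function theorem.

In both cases (3.3) and (3.5) hold, and $d_j/c_j\asymp1$ near $u$. The derivative of $n_j$ at $u$ along $e^\perp$ is also unchanged. The proof of Theorem 3.2 used nothing else about the corrections. ∎

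A very small amount of randomness makes the upper bound global. Modify Algorithm 3.1 by keeping a threshold, initially $1/2$. Suppose that at least two constraints are violated and that $m=\max_j\|p_j(x^k)\|$ is at most the threshold. Then replace the usual step by the *push*

$$x^{k+1}=x^k+t\sqrt m\,\frac{p_j(x^k)}{\|p_j(x^k)\|},$$

where $j$ attains the maximum and $t$ is a fresh uniform random number in $[0,1]$. Reset the threshold to $m^2$.

**Corollary 4.3.** *From every starting point, the modified algorithm satisfies $\|x^k-u\|=O(k^{-1}\log k)$ almost surely. It uses $O(\log\log(1/\delta))$ random numbers before reaching accuracy $\delta$.*

**Proof.** Let push $i$ occur at time $k_i$, with residual $m_i$. Since $m_{i+1}\le m_i^2$, the push lengths are summable, so the orbit lies in a fixed ball. There $\|x^{k_i}\|^2\le Cm_i$ by (3.1) and (3.2). This bounds the number of pushes.

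Suppose that there are finitely many pushes. The orbit converges by Theorem 3.1, and eventually at most one constraint is violated. By (3.9), convergence is then finite or geometric.

Otherwise, for large $i$, $x^{k_i}$ is a gap point with $\varepsilon_i=\|z^{k_i}\|\asymp\sqrt{m_i}$. The pushed point has bounded density on a normal segment of scale $\varepsilon_i$, for a fixed $\Lambda$. By Theorem 3.2(2), (3.3) and the Borel–Cantelli lemma, almost surely for all large $i$,

$$\|x^k\|\le C\min\Big\{\varepsilon_i,\frac{\log(k-k_i+1)}{k-k_i}\Big\},\qquad k_i<k\le k_{i+1}.$$

Taking $k=k_{i+1}$ and summing gives $k_i=O(\varepsilon_i^{-1}\log(1/\varepsilon_i))$. Hence $\varepsilon_i=O(k_i^{-1}\log k_i)$. Use the first entry of the minimum when $k\le2k_i$, and the second otherwise. ∎

## 5. An example

**Example 5.1.** Let $N=1$ and $\mathcal F_1=I$, and take

$$h_0(x)=\|x+e\|^2-1,\qquad h_1(x)=\|x-e\|^2-1,\qquad\beta_0=\beta_1=2.$$

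Assumptions (A1)–(A3) hold, and the relaxed balls are the sets themselves. Here $B=I$ and $G(z)=\sqrt{1+\|z\|^2}-\sqrt{1+\mu}$.

To leading order, the position $\sigma=S/D$ follows the map

$$\sigma\mapsto\tfrac12(\sigma-1/\sigma)\quad(0<|\sigma|<1),\qquad\sigma\mapsto\tfrac12(\sigma-\operatorname{sign}\sigma)\quad(|\sigma|\ge1).$$

The first branch is Newton's map for $\sigma^2+1=0$. For $\mu=0$, a step from $\sigma=t\|z\|$ multiplies $z$ by $1-1/(4(1+t^2))$, to leading order. These occasional steps produce the rate $k^{-1+o(1)}$.

The factor $1/2$ in (1.3) matters. With the factor $1$, an orbit starting in either ball is exactly an orbit of alternating projections, and Theorem 3.3 applies to it.

## 6. Conclusion

Near a nondegenerate contact of two analytic strongly convex constraints, the half-extrapolated self-adaptive step accelerates by itself. For most nearby starting points, and in the accuracy range of Theorem 3.2, its iteration count is the square root of that of the sequential methods in Theorem 3.3, up to a logarithm. Corollary 4.2 shows that, for touching sets, the gain comes from the step size and not from the shape of the relaxation.

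We have not optimized the exponent $1/180$ or the constants. We have not proved acceleration of the deterministic method for almost every starting point, for other relaxation factors, or for three or more active constraints.
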